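\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\cO{\mathcal{O}}
\newcommand\cY{\mathcal{Y}}
\newcommand\cN{\mathcal{N}}
\newcommand\Din{D_{\mathrm{in}}}
\newcommand\Dout{D_{\mathrm{out}}}
\DeclareMathOperator{\CIS}{CIS}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{The Complexity of Sets of Gaussian CIS Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which sets of permutations occur as the set of all orderings in which a nonsingular Gaussian vector of dimension $m$ is conditionally increasing in sequence (CIS). We determine exactly when given CIS orderings force another one. In contrast, deciding whether the orderings in one list can all be CIS while those in a second list are not is complete for the existential theory of the reals. The number of sets that occur is $2^{(1/2+o(1))m^3}$. Finally, for large $m$ we construct a nonempty set that occurs, but only with a margin of at most $\exp(-2^{cm^2})$, the margin being the quantity in the known guarantee for noisy recovery. Around every Gaussian with these CIS orderings, learning the whole set takes doubly exponentially many samples. The bound on the margin is optimal up to a factor $\log m$ in the top exponent.
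\end{abstract}

\maketitle

\section{Introduction}

Sign constraints often make Gaussian models simple. A Gaussian vector is multivariate totally positive of order two (MTP$_2$) exactly when its precision matrix is an M-matrix \cite{KR83}. Then all regressions of a variable on other variables have nonnegative coefficients. Lodhia, H\"utter, Uhler and Zwiernik \cite{LHUZ} investigated a directed relaxation of this property, which allows for v-structures.

\begin{definition}
Let $X\sim N(0,\Sigma)$ be indexed by a set $V$ of size $m$, with $\Sigma$ positive definite. An ordering of $V$ is a \emph{CIS ordering} if the regression of each variable on its predecessors has nonnegative coefficients. We write $\cO(\Sigma)$ for the set of CIS orderings, and $\CIS_\sigma=\{\Sigma:\sigma\in\cO(\Sigma)\}$. A set of orderings is \emph{realizable} if it equals $\cO(\Sigma)$ for some $\Sigma$.
\end{definition}

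By \cite[Theorem 2.1]{LHUZ}, this agrees with the classical notion of being conditionally increasing in sequence. If $X$ comes from a linear structural equation model with nonnegative coefficients, then $\cO(\Sigma)$ consists of the causal orders that its distribution does not exclude. It is therefore the natural object to describe and to estimate.

Some facts about $\cO(\Sigma)$ are established in \cite{LHUZ}. Proposition~3.3 there says when $\CIS_\sigma=\CIS_\tau$, and Proposition~4.5 describes $\cO(\Sigma)$ graphically for generic distributions on certain layered graphs. Theorem~6.2 finds an element of $\cO(\Sigma)$ greedily. Theorem~6.4 shows that a thresholded version of the greedy algorithm is consistent. Its proof needs the estimation error to fall below a constant $\epsilon^*<\mu(\Sigma)/2$, where $\mu$ is defined as follows.

\begin{definition}
For $i\notin A$, let $\beta^{(i,A)}$ be the vector of coefficients in the regression of $X_i$ on $X_A$. The \emph{margin} $\mu(\Sigma)$ is the minimum of $|\min_j\beta^{(i,A)}_j|$ over all $(i,A)$ such that $\beta^{(i,A)}$ has a negative entry. It is $\infty$ if there is no such pair.
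\end{definition}

In this paper we show how far these results can be extended. In one direction there is a complete answer. To see what it should look like, take $m=3$. If both $2$ and $3$ can end a CIS ordering, then the precision matrix, being symmetric, has no positive entry off the diagonal, and all six orderings are CIS. Theorem~\ref{th:horn} describes all implications of this kind, for every $m$, by a rule that can be checked in polynomial time.

In three other directions we prove lower bounds. First, there are $2^{(1/2+o(1))m^3}$ realizable sets (Theorem~\ref{th:count}). There are only $2^{O(m^2)}$ graphs on $V$ with a bounded number of edge types, so no such graph can describe $\cO(\Sigma)$ in general. Second, it is $\exists\R$-complete to decide whether some orderings can be CIS while others are not (Theorem~\ref{th:etr}). This means that the problem is polynomial-time equivalent to deciding whether a system of polynomial equations and inequalities has a real solution.

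Third, the set $\cO(\Sigma)$ alone can force the margin to be tiny. A single distribution can of course have an arbitrarily small margin, but one might hope that every realizable set has some well separated realization. Theorem~\ref{th:margin} shows that
\[
\min_{\cO\text{ realizable}}\ \sup_{\Sigma:\,\cO(\Sigma)=\cO}\mu(\Sigma)\;=\;\exp\big(-2^{m^{2+o(1)}}\big).
\]
Moreover, every realization of the set we construct is doubly exponentially close, in Kullback--Leibler divergence, to a Gaussian that has a CIS ordering outside this set. This gives a sample size lower bound for recovering $\cO(\Sigma)$ and for testing whether an ordering belongs to it. We do not claim such a bound for the task of producing one CIS ordering.

The closest work concerns Gaussian conditional independence. Boege \cite{Bo21} showed that satisfiability of conditional independence and dependence statements is $\exists\R$-complete. Boege and Kahle \cite{BK20} observed that the number of Gaussian conditional independence structures lies between $2^{\binom m2}$ and $2^{O(m^3)}$. Boege's reduction encodes plane geometry through equations. These are not available here, because every realizable set is realized on an open set of matrices (Corollary~\ref{cor:open}). Nor does $\cO(\Sigma)$ record signs of individual partial correlations. It records only whether certain whole regression vectors are nonnegative.

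Our methods have several sources. Foniok, G\"artner, Klaus and Sprecher \cite{FGKS14} obtained a count of order $2^{\Theta(n^3)}$ for a different structure governed by M-matrices, the cube orientations arising from linear complementarity problems. Our sharp constant comes from the bounds of Warren \cite{Wa68} and of Baldi and Vershynin \cite{BV19}. The hardness proof reduces from the theorem of Mn\"ev \cite{Mn88} and Shor \cite{Sh91}. Forcing doubly exponential precision by repeated squaring is an idea of Goodman, Pollack and Sturmfels \cite{GPS90}; see also McDiarmid and M\"uller \cite{MM13}. Those planar constructions perform $\Theta(n)$ squarings with $n$ objects. We need a different one, which performs $\Theta(m^2)$ squarings with $m$ variables.

\subsection{Outline}
Section~\ref{sec:structure} collects basic tools and characterizes the implications between CIS orderings. Section~\ref{sec:count} counts the realizable sets. Section~\ref{sec:etr} encodes configurations of points and lines by CIS orderings and proves the hardness result. Section~\ref{sec:margin} uses the same encoding to bound the margin and the sample size.

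\subsection{Notation}
For $A\subseteq V$ put $K^A=(\Sigma_{A,A})^{-1}$ and $K=K^V$. Inequalities between matrices are entrywise. An \emph{M-matrix} is a positive definite matrix with no positive entry off the diagonal. For $a,b\in A\setminus F$ and $F\subseteq A$, the Schur complement formula reads
\begin{equation}\label{eq:schur}
K^{A\setminus F}_{ab}\;=\;K^A_{ab}-K^A_{a,F}\,(K^A_{F,F})^{-1}K^A_{F,b}.
\end{equation}
The coefficient of $X_u$ in the regression of $X_v$ on $X_{A\setminus v}$ is $-K^A_{vu}/K^A_{vv}$. We call $v\in A$ \emph{deletable} from $A$ if $K^A_{vu}\le0$ for all $u\in A\setminus v$. Thus an ordering is CIS if and only if the last element of each prefix is deletable from that prefix. A set is \emph{reachable} if it arises from $V$ by repeatedly removing a deletable element. Results of \cite{LHUZ} are numbered as in the arXiv version.

\section{Implications between CIS orderings}\label{sec:structure}

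\subsection{A complete rule}
For an ordering $\sigma$ and distinct $x,z\in V$, let $\sigma[x,z]$ be the set of elements in the shortest prefix of $\sigma$ that contains both $x$ and $z$. The following theorem extends \cite[Proposition 3.3]{LHUZ}.

\begin{theorem}\label{th:horn}
Let $\cY$ be a nonempty set of orderings and let $\tau$ be an ordering. Then $\bigcap_{\sigma\in\cY}\CIS_\sigma\subseteq\CIS_\tau$ if and only if, for all distinct $x,z\in V$, there is $\sigma\in\cY$ with $\tau[x,z]\subseteq\sigma[x,z]$.
\end{theorem}

We need a lemma and an example. The lemma is a variant of \cite[Lemma 6.1]{LHUZ} and rests on the same observation about Schur complements.

\begin{lemma}\label{lem:mono}
If $A\subseteq B$ are both reachable, then $K^A_{ab}\le K^B_{ab}$ for all $a,b\in A$. In particular, an element of $A$ that is deletable from $B$ is deletable from $A$. If $K^B$ is an M-matrix, then the elements of $B$ can be deleted in any order.
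\end{lemma}

\begin{proof}
If $v$ is deletable from $C$, then \eqref{eq:schur} gives $K^{C\setminus v}\le K^C$ on $C\setminus v$. So it suffices to pass from $B$ to $A$ by removing deletable elements. Call $v$ \emph{free} at $C$ if $v\notin C$ or $v$ is deletable from $C$. By the inequality just noted, if $u$ and $v$ are free at $C$, then $u$ is free at $C\setminus v$.

Let $a_1,\dots,a_p$ and $b_1,\dots,b_q$ be deletion sequences leading to $A$ and $B$, and put $C_{ij}=V\setminus\{a_1,\dots,a_i,b_1,\dots,b_j\}$. We claim that $a_{i+1}$ and $b_{j+1}$, when defined, are free at $C_{ij}$, and we use induction on $i+j$. For $a_{i+1}$ the claim holds by assumption if $j=0$. Otherwise it holds because $a_{i+1}$ and $b_j$ are free at $C_{i,j-1}$. The case of $b_{j+1}$ is symmetric. Now $B=C_{0q},C_{1q},\dots,C_{pq}=A$ is the required sequence.
\end{proof}

\begin{example}\label{ex:gate}
Fix distinct $x,z\in V$ and a nonempty set $C\subseteq V\setminus\{x,z\}$. Put $K_{xz}=1/2$ and $K_{tx}=K_{tz}=-1$ for $t\in C$, and let the other off-diagonal entries vanish. Let $K_{tt}=1$ for $t\ne x,z$, and take $K_{xx}=K_{zz}$ so large that $K$ is positive definite.

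Every $t\ne x,z$ is deletable. Deleting such a $t\notin C$ changes no remaining entry, so $x$ and $z$ stay undeletable. Deleting any $t\in C$ produces an M-matrix. Hence the set $\cO_C$ of CIS orderings consists of the orderings in which some element of $C$ follows both $x$ and $z$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:horn}]
If the condition fails for $x,z$, take $C=\tau[x,z]\setminus\{x,z\}$ in Example~\ref{ex:gate}. Then $C\neq\emptyset$, $\cY\subseteq\cO_C$ and $\tau\notin\cO_C$.

Suppose now that the condition holds and that $\cY\subseteq\cO(\Sigma)$. Let $A$ be a reachable prefix of $\tau$ with last element $z$, and let $x\in A\setminus z$. Then $A=\tau[x,z]\subseteq B:=\sigma[x,z]$ for some $\sigma\in\cY$. The prefix $B$ is reachable and ends in $x$ or $z$, so $K^A_{xz}\le K^B_{xz}\le0$. Thus $z$ is deletable from $A$. Starting with $A=V$, we conclude that $\tau$ is CIS.
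\end{proof}

\subsection{Perturbations}
We shall also compare two distributions along one deletion sequence.

\begin{lemma}\label{lem:compare}
Let $K,\widetilde K$ be positive definite with $\widetilde K\le K$ on $U\times U$, where $U\subseteq V$. Suppose that $A$ is reachable for $K$ and $V\setminus A\subseteq U$. Then
\[
\widetilde K^A_{ab}-K^A_{ab}\;\le\;\widetilde K_{ab}-K_{ab}\qquad\text{for all }a,b\in A\cap U.
\]
\end{lemma}

\begin{proof}
Assume the claim for $A$, and let $v\in U$ be deletable from $A$ for $K$. Then $0<\widetilde K^A_{vv}\le K^A_{vv}$, and $\widetilde K^A_{av}\le K^A_{av}\le0$ for all $a\in(A\cap U)\setminus v$. So the term subtracted in \eqref{eq:schur} with $F=\{v\}$ is at least as large for $\widetilde K$ as for $K$. This gives the claim for $A\setminus v$.
\end{proof}

\begin{corollary}\label{cor:open}
For every realizable set $\cO$, the set $\{\Sigma:\cO(\Sigma)=\cO\}$ has nonempty interior.
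\end{corollary}

\begin{proof}
Let $K$ realize $\cO$, and subtract a small $\eta>0$ from all its entries. By Lemma~\ref{lem:compare} with $U=V$, the inequalities required by the orderings in $\cO$ now hold strictly. Every other ordering violated one of its inequalities strictly, and still does if $\eta$ is small. Both facts persist in a neighborhood.
\end{proof}

\section{The number of realizable sets}\label{sec:count}

\begin{theorem}\label{th:count}
The number $\nu(m)$ of realizable sets of orderings of $m$ elements satisfies
\[
\log_2\nu(m)\;=\;\big(\tfrac12+O(1/\log m)\big)\,m^3.
\]
The same holds if $\Sigma$ is restricted to a given model $\CIS_\sigma$ and to an arbitrary neighborhood of the identity.
\end{theorem}

We use two known bounds. By Warren \cite{Wa68}, $s$ real polynomials of degree at most $d$ in $k\le s$ variables attain at most $(4eds/k)^k$ sign vectors in $\{+,-\}^s$. By Baldi and Vershynin \cite[Theorem 1.1]{BV19}, the polynomials $q$ of degree at most two without zeros on $\{0,1\}^n$ define $2^{(1/2+O(1/\log n))n^3}$ different functions $\operatorname{sign}q$ on $\{0,1\}^n$.

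\begin{proof}
The sign of $K^A_{xz}$ is opposite to that of the almost-principal minor $\det\Sigma_{xC,zC}$, where $C=A\setminus\{x,z\}$. So $\cO(\Sigma)$ is determined by the signs of $\binom m2 2^{m-2}$ polynomials of degree less than $m$ in $\binom{m+1}2$ variables. By Corollary~\ref{cor:open} we may assume that none of them vanishes. For $m\ge3$, Warren's bound gives $\nu(m)\le(em2^m)^{m(m+1)/2}$.

For the lower bound, put $\ell=\lceil\log_2m\rceil$ and $n=m-2-\ell$. Write $V=\{x,z\}\sqcup T$, where $T$ consists of $[n]=\{1,\dots,n\}$ and $\ell$ further elements. Give weight $c_t=1$ to each $t\in[n]$, and weights $1,2,\dots,2^{\ell-1}$ to the further elements. For every $E\subseteq[n]$ there is then a set $F\subseteq T$ with $F\cap[n]=E$ and total weight $c(F)=n$.

Let $q$ be a polynomial as above. There are a number $q_0$ and a symmetric matrix $G$ on $T$ such that
\[
q(1_{F\cap[n]})=q_0+\sum_{s,t\in F}G_{st}\qquad\text{for all }F\subseteq T.
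\]
Choose $M$ so large that all $W_{st}=(G_{st}+Mc_sc_t)/\sqrt{c_sc_t}$ are nonnegative. For small $\eta>0$ define
\[
K_{T,T}=\mathrm{Id}-\eta W,\qquad K_{tx}=K_{tz}=-\sqrt{c_t},\qquad K_{xz}=n+\eta(Mn^2-q_0),
\]
and take $K_{xx}=K_{zz}$ so large that $K$ is positive definite. If $c(F)=n$, then \eqref{eq:schur} gives
\begin{align*}
K^{V\setminus F}_{xz}&=K_{xz}-c(F)-\eta\sum_{s,t\in F}(G_{st}+Mc_sc_t)+O(\eta^2)\\
&=-\eta\,q(1_{F\cap[n]})+O(\eta^2).
\end{align*}

The only positive off-diagonal entry of $K$ is at $\{x,z\}$. By Lemma~\ref{lem:mono}, some CIS ordering has the prefix $V\setminus F$ with last element $z$ if and only if $K^{V\setminus F}_{xz}\le0$. Thus, for small $\eta$, the set $\cO(\Sigma)$ determines $\operatorname{sign}q$. The lower bound follows.

Since $c(T)>n$, every ordering that begins with $x,z$ is CIS for small $\eta$, and we may label $V$ so that $\sigma$ is one of them. Rescaling the variables does not change $\cO(\Sigma)$. Rescaled to have unit diagonal, $K$ is as close to the identity as we wish when $\eta$ is small and $K_{xx}$ is large.
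\end{proof}

\begin{remark}
Almost none of the sets that obey the rule of Theorem~\ref{th:horn} are realizable. Every intersection of sets $\cO_C$ from Example~\ref{ex:gate} obeys it. Fix $x,z$ and consider only sets $C$ of size $h=\lfloor m/2\rfloor-1$. An ordering that begins with $C',x,z$ lies in $\cO_C$ exactly when $C\ne C'$. Hence we obtain $2^{\binom{m-2}{h}}$ different intersections.
\end{remark}

\section{Prescribing CIS orderings}\label{sec:etr}

With a single forbidden ordering, the problem below is solved by Theorem~\ref{th:horn}. With many, it is as hard as it could be.

\begin{theorem}\label{th:etr}
Given two lists $\cY$ and $\cN$ of orderings, it is $\exists\R$-complete to decide whether there is a positive definite $\Sigma$ with
\begin{equation}\label{eq:lists}
\cY\subseteq\cO(\Sigma)\qquad\text{and}\qquad\cN\cap\cO(\Sigma)=\emptyset.
\end{equation}
\end{theorem}

We describe the reduction in the generality needed for Section~\ref{sec:margin}.

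\subsection{Cut systems}

\begin{definition}
A \emph{cut system} has a finite set $I$ of \emph{coordinates}, a finite set $Z$ of \emph{points}, and a nonempty finite list of \emph{cuts} $(i,j,Z^+,Z^-)$. Here $i,j\in I$ are distinct and $Z^+,Z^-\subseteq Z$ are nonempty and disjoint. We require every point to occur in some cut.

A \emph{solution} is a family of vectors $p_z\in\R^I$, $z\in Z$, such that for each cut some function
\[
L(p)=a\,p_i-b\,p_j+c\qquad\text{with }a,b>0
\]
satisfies $L(p_z)>0$ on $Z^+$ and $L(p_z)<0$ on $Z^-$. A \emph{coloring} is a map from the cuts to a set $S$ such that two cuts of the same color share no coordinate and no point.
\end{definition}

Given a colored cut system, we introduce a \emph{switch} $r_z$ for each $z\in Z$ and one more element $x$, and we set
\[
V\;=\;I\sqcup S\sqcup Z\sqcup\{r_z:z\in Z\}\sqcup\{x\}.
\]
Thus $m=|I|+|S|+2|Z|+1$. We spend one variable per color, not one per cut.

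Each cut $(i,j,Z^+,Z^-)$ of color $s$ gives rise to \emph{open} and \emph{closed tests}. For $z\in Z^+$, the test $(i,s,z)$ is open and $(j,s,z)$ is closed. For $z\in Z^-$, the test $(j,s,z)$ is open and $(i,s,z)$ is closed.

Let $\pi(v_1,\dots,v_k)$ be the ordering which, \emph{read backwards}, lists $v_1,\dots,v_k$, then the remaining switches, and then everything else, the last two groups in some fixed order. The list $\cY$ consists of
\begin{enumerate}
\item[(Y1)] $\pi(t)$ for all $t\in V\setminus(Z\cup\{x\})$;
\item[(Y2)] $\pi(r_z,z')$ for all distinct $z,z'\in Z$;
\item[(Y3)] $\pi(i,s,z)$ for all open tests $(i,s,z)$.
\end{enumerate}
The list $\cN$ consists of $\pi(i,s,r_z,z)$ for all closed tests $(i,s,z)$. We call $\Sigma$ \emph{compatible} with the colored system if \eqref{eq:lists} holds for these lists.

\begin{proposition}\label{prop:encode}
If a colored cut system has a solution, then some $\Sigma$ is compatible with it.
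\end{proposition}

\begin{proof}
We first reparametrize the solution. Identify $I$ with $\{1,\dots,|I|\}$, let $H$ be large, and put $v_{z,i}=H^{4i}-H^{3i}p_{z,i}>0$. For a cut with function $L(p)=ap_i-bp_j+c$, define
\[
\theta=\left(\frac{H^{3j}/b-H^{3i}/a}{bH^j-aH^i-c}\right)^{1/2},\qquad w_i=\frac{H^{3i}}{\theta a},\qquad w_j=\frac{H^{3j}}{\theta b}.
\]
For large $H$ the radicand is positive and $\theta$ has order $H^{\max(i,j)}$. For $t\in\{i,j\}$ put $\varphi_t(z)=v_{z,t}/w_t-w_t$. All these quantities depend on the cut. Substitution gives
\begin{equation}\label{eq:phi}
\varphi_j(z)-\varphi_i(z)\;=\;\theta\,L(p_z).
\end{equation}
For $t=\min(i,j)$, the number $\varphi_t(z)$ is positive and of order $H^{i+j}$. By \eqref{eq:phi} the same holds for $t=\max(i,j)$. Fix one $H$ that works for all cuts.

Next multiply all $v$'s by $\eta^2$ and all $w$'s by $\eta$, which multiplies all $\varphi$'s by $\eta$. We keep the same names, and we take $\eta>0$ so small that all $v_{z,i}<1$ and the sum of all $w$'s is less than $1$.

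Define a symmetric matrix $K$ as follows. For $i\in I$ and distinct $z,z'\in Z$, put
\[
K_{xz}=1,\qquad K_{ix}=-1,\qquad K_{iz}=-(1-v_{z,i}),\qquad K_{r_zx}=K_{r_zz'}=-1.
\]
For each cut $(i,j,Z^+,Z^-)$ of color $s$ and each $z\in Z^+\cup Z^-$, put
\[
K_{is}=-w_i,\qquad K_{js}=-w_j,\qquad K_{sz}=-\tfrac12\big(\varphi_i(z)+\varphi_j(z)\big).
\]
By the definition of a coloring, no entry is assigned twice. All other off-diagonal entries are zero. The diagonal entries equal $1$ outside $Z\cup\{x\}$, which makes that block diagonally dominant. On $Z\cup\{x\}$ they are taken so large that $K$ is positive definite.

For $t\in\{i,j\}$, formula \eqref{eq:schur} gives
\[
K^{V\setminus\{t,s\}}_{xz}\;=\;1-\frac{1-v_{z,t}-w_tK_{sz}}{1-w_t^2}\;=\;\frac{w_t}{1-w_t^2}\big(\varphi_t(z)+K_{sz}\big).
\]
By \eqref{eq:phi}, this is negative if $(t,s,z)$ is open and positive if it is closed. Removing $r_z$ as well leaves this entry unchanged, because row $r_z$ of $K$ vanishes at $t$, $s$ and $z$. Hence no ordering in $\cN$ is CIS.

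The only positive off-diagonal entries of $K$ are the $K_{xz}$, and deleting $r_z$ turns $K_{xz'}$ into zero for every $z'\ne z$. By Lemma~\ref{lem:mono}, the displayed elements of each ordering in $\cY$ can be deleted in turn, and so can the remaining switches. Since $|Z|\ge2$, an M-matrix is left. Hence every ordering in $\cY$ is CIS.
\end{proof}

\subsection{Reading off a solution}
A compatible matrix need not resemble the one just built, since CIS orderings cannot force any entry to vanish. We can still recover a solution, because \eqref{eq:schur} is linear in each row.

Let $\Sigma$ be compatible, let $(i,s,z)$ be a closed test, and put $A=V\setminus\{i,s,r_z\}$. By (Y1), (Y2) and Lemma~\ref{lem:mono}, the set $A$ is reachable and all its elements other than $x$ and $z$ are deletable from it. If $K^A_{xz}\le0$, then $K^A$ would be an M-matrix and $\pi(i,s,r_z,z)$ would be CIS. Therefore
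\begin{equation}\label{eq:only}
\text{the only positive off-diagonal entry of $K^A$ is at $\{x,z\}$,}
\end{equation}
and Lemma~\ref{lem:mono} gives $0<K^A_{xz}\le K^{V\setminus\{i,s\}}_{xz}\le K_{xz}$. We define
\begin{equation}\label{eq:delta}
\delta(\Sigma)\;=\;\min_{(i,s,z)\text{ closed}}\ K^{V\setminus\{i,s,r_z\}}_{xz}\big/K_{xz}\;\in\;(0,1].
\end{equation}

\begin{proposition}\label{prop:decode}
If $\Sigma$ is compatible, then $p_{z,i}=-K_{zi}/K_{xz}$ is a solution of the cut system. Moreover, let $(i,j,Z^+,Z^-)$ be a cut, let $P,Q\in Z^-$ and $R\in Z^+$, and suppose that $p_{R,j}\ge p_{P,j}$. Then
\begin{equation}\label{eq:ratio}
p_{R,i}-p_{P,i}\;\ge\;\delta(\Sigma)\,(p_{Q,i}-p_{P,i}).
\end{equation}
\end{proposition}

\begin{proof}
Every point occurs in a closed test, so $K_{xz}>0$ for all $z\in Z$. By (Y1), $p_{z,t}:=-K_{zt}/K_{xz}\ge0$ for all $t\in I\cup S$.

Fix a cut $(i,j,Z^+,Z^-)$ of color $s$ and a number $0<\delta'<\delta(\Sigma)$. Put $\psi_t(z)=K^{V\setminus\{t,s\}}_{xz}/K_{xz}$ for $t\in\{i,j\}$. By \eqref{eq:schur},
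\[
\psi_i(z)=1-\alpha\,p_{z,i}-\gamma\,p_{z,s},\qquad\psi_j(z)=1-\alpha'p_{z,j}-\gamma'p_{z,s}.
\]
Here $(\alpha,\gamma)^\top=-(K_{F,F})^{-1}K_{F,x}$ for $F=\{i,s\}$, and $(\alpha',\gamma')$ is defined likewise from $\{j,s\}$. These four numbers do not depend on $z$. They are nonnegative by (Y1), as a $2\times2$ M-matrix has a nonnegative inverse. By (Y3) and \eqref{eq:delta},
\[
\psi_i\le0,\ \ \psi_j>\delta'\quad\text{on }Z^+,\qquad\qquad\psi_j\le0,\ \ \psi_i>\delta'\quad\text{on }Z^-.
\]
These inequalities survive a small increase of the four coefficients, so we may assume that all four are positive.

The term $p_{z,s}$ cancels in
\[
L(p_z)\;:=\;\frac{\psi_j(z)}{\gamma'}-\frac{\psi_i(z)}{\gamma}\;=\;\frac\alpha\gamma\,p_{z,i}-\frac{\alpha'}{\gamma'}\,p_{z,j}+\frac1{\gamma'}-\frac1\gamma.
\]
We have $L>0$ on $Z^+$ and $L<-\delta'/\gamma$ on $Z^-$. This proves the first claim.

For the second, $L(p_R)-L(p_P)>\delta'/\gamma$ and $p_{R,j}\ge p_{P,j}$ imply $\alpha(p_{R,i}-p_{P,i})>\delta'$. Also $\psi_i(Q)>0$ implies $\alpha(p_{Q,i}-p_{P,i})\le\alpha p_{Q,i}<1$. Combining the two inequalities and letting $\delta'\to\delta(\Sigma)$ gives \eqref{eq:ratio}.
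\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:etr}]
The problem is in $\exists\R$, since one can quantify over $\Sigma$, a Cholesky factor of $\Sigma$, and the matrices $K^A$ for the prefixes $A$ of the listed orderings.

It is $\exists\R$-complete to decide whether a simple arrangement of $n$ pseudolines, given by a wiring diagram, is stretchable \cite{Mn88,Sh91}; see also \cite{Ma14}. Each of its $1+n+\binom n2$ cells has a sign vector recording which pseudolines it lies above, and these vectors determine the arrangement. No arrangement of $n$ lines has more cells. So the arrangement is stretchable if and only if some $n$ affine functions on $\R^2$ attain all these sign vectors.

Let $I=\{1,2\}$ and let $Z$ be the set of cells. For each pseudoline, take the cut $(1,2,Z^+,Z^-)$ given by the cells above and below it, with a color of its own. A solution of this system provides affine functions as required.

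Conversely, suppose that such functions exist. Both $(-,\dots,-)$ and $(+,\dots,+)$ are attained, so all the functions increase in a common direction. Their gradients thus lie in an open half-plane, and a linear change of coordinates moves them into $\{(a,-b):a,b>0\}$. This gives a solution. Propositions~\ref{prop:encode} and~\ref{prop:decode} complete the reduction, which takes polynomial time.
\end{proof}

\section{Margins and noisy recovery}\label{sec:margin}

\begin{theorem}\label{th:margin}
There are constants $c,C>0$ such that, for all sufficiently large $m$, there is a nonempty realizable set $\cO_m$ of orderings of $m$ elements for which {\rm(a)} and {\rm(b)} hold with $\delta_m=\exp(-2^{cm^2})$.
\begin{enumerate}
\item[(a)] Every $\Sigma$ with $\cO(\Sigma)=\cO_m$ satisfies $\mu(\Sigma)\le\delta_m$.
\item[(b)] For every such $\Sigma$ there are an ordering $\tau\notin\cO_m$ and a matrix $\widetilde\Sigma\in\CIS_\tau$ with
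\[
\KL\big(N(0,\Sigma)\,\|\,N(0,\widetilde\Sigma)\big)\le\delta_m^2/2.
\]
A procedure that decides whether $\tau$ is CIS, with error probability at most $1/3$ under both distributions, needs at least $\frac49\delta_m^{-2}$ independent samples.
\end{enumerate}
In the other direction,
\begin{enumerate}
\item[(c)] every realizable set of orderings of $m$ elements has a realization with $\mu(\Sigma)\ge\exp(-2^{Cm^2\log m})$.
\end{enumerate}
\end{theorem}

No assumption is made on the scaling or the condition number of $\Sigma$. In view of \eqref{eq:ratio}, we look for a cut system that forces a ratio of two differences to be tiny. We first build linear inequalities for the logarithms of such differences, and then express them by cuts.

\subsection{Repeated doubling}
For a real matrix $d$, distinct rows $e,f$ and distinct columns $i,j$, put
\[
D(e,f;i,j)\;=\;d_{ei}-d_{ej}-d_{fi}+d_{fj}.
\]
We call this expression a \emph{contrast}, and we call $D(e,f;i,j)>0$ an \emph{elementary inequality}.

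\begin{lemma}\label{lem:amplify}
For every $k\ge1$ there are a system of elementary inequalities for a $3k\times4k$ matrix and two contrasts $\Din,\Dout$ with the following properties. Each row and each column occurs in $O(k)$ inequalities. Some solution has $\Din=1$. Every solution has $\Dout>2^{k^2}\Din>0$.
\end{lemma}

\begin{proof}
Consider a block with rows $e,f,g$ and columns $0,1,2,3$. Put $A_i=d_{ei}-d_{gi}$ and $B_i=d_{fi}-d_{gi}$. Call $A_1-A_0$ the input of the block and $A_3-A_0$ its output. Impose the five elementary inequalities
\begin{gather*}
B_1-A_1>B_0-A_0,\qquad A_2>A_1,\qquad B_0>B_2,\\
B_3>B_1,\qquad A_3-B_3>A_2-B_2.
\end{gather*}
Their sum is $A_3-A_0>2(A_1-A_0)$.

Divide the matrix into a $k\times k$ array of such blocks. Traverse the array along a snake, so that consecutive blocks have the same rows or the same columns. We make each input exceed the previous output as follows, with primes referring to the later block.
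\begin{itemize}
\item If the rows are shared, keep their names and impose $A_{1'}>A_3$ and $A_0>A_{0'}$.
\item If the columns are shared, name them so that $0'=0$ and $1'=3$, and impose $D(e',e;3,0)>0$ and $D(g,g';3,0)>0$.
\end{itemize}
Let $\Din$ be the first input and $\Dout$ the last output, and impose $\Din>0$. The first and third properties are now clear.

To find a solution, start from $\Din=1$ and treat the inequalities in the order of the traversal. Each involves an entry that has not appeared before. Inside a block these entries are $d_{f1},d_{e2},d_{f2},d_{f3},d_{e3}$. In the two kinds of transition they are $d_{e1'},d_{e0'}$ and $d_{e'3},d_{g'3}$. So the inequalities can be satisfied one after another.
\end{proof}

\begin{lemma}\label{lem:link}
Let $D=D(e,f;i,j)$ and $D'=D(e',f';i',j')$ involve four distinct columns. Add two new rows $g,h$. Their entries can be chosen so that the six contrasts
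\begin{gather*}
D(g,e;i,j),\quad D(f,h;i,j),\quad D(e',g;i',j'),\\
D(g,h;i',i),\quad D(g,h;j,j'),\quad D(h,f';i',j')
\end{gather*}
are positive if and only if $D<D'$.
\end{lemma}

\begin{proof}
The six contrasts sum to $D'-D$. By choosing $d_{gi},d_{hi},d_{gi'},d_{hi'},d_{hj'}$ in turn, we can make each of the first five equal to $(D'-D)/6$.
\end{proof}

Elementary inequalities are homogeneous, so they cannot keep $\Din$ away from zero. For that we use one nonlinear relation. Extend the matrix of Lemma~\ref{lem:amplify} by columns $u_0,u_1,u_2,u_3$ and by three rows named $PR$, $RQ$, $PQ$. Require that
\begin{equation}\label{eq:seed}
\begin{aligned}
D(PR,PQ;u_1,u_0)&<\Din, &\qquad \Dout&<D(PQ,RQ;u_1,u_0),\\
D(RQ,PQ;u_2,u_0)&<\Din, &\qquad \Dout&<D(PQ,PR;u_2,u_0).
\end{aligned}
\end{equation}
Express these four conditions by Lemma~\ref{lem:link}, using eight more rows. Let $\mathcal E_k$ be the resulting system of elementary inequalities, including those of Lemma~\ref{lem:amplify}. None of them involves two of the rows $PR$, $RQ$, $PQ$.

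We call $d$ \emph{additive} if $\exp d_{PR,i}+\exp d_{RQ,i}=\exp d_{PQ,i}$ in every column $i$. In that case we put $\lambda_n=\exp(d_{PR,u_n}-d_{PQ,u_n})\in(0,1)$.

\begin{lemma}\label{lem:seed}
The system $\mathcal E_k$ has an additive solution with $\lambda_3<\lambda_2$. If $d$ is additive and $\varepsilon d$ solves $\mathcal E_k$ for some $\varepsilon\in\{1,-1\}$, then $\varepsilon=1$ and $\lambda_2<\exp(-2^{k^2}/3)$.
\end{lemma}

\begin{proof}
Let $t$ and $T$ be the values of $\Din$ and $\Dout$ at $\varepsilon d$. For $\varepsilon=1$, the conditions \eqref{eq:seed} read
\begin{equation}\label{eq:lambda}
\begin{aligned}
\lambda_1&<\lambda_0e^{t}, &\qquad 1-\lambda_1&<(1-\lambda_0)e^{-T},\\
1-\lambda_2&<(1-\lambda_0)e^{t}, &\qquad \lambda_2&<\lambda_0e^{-T}.
\end{aligned}
\end{equation}
For existence, take the solution of Lemma~\ref{lem:amplify} with $t=1$. Choose the three new rows additive, with $\lambda_0=1/2$, with $1-\lambda_1$ and $\lambda_2$ small, and with $\lambda_3<\lambda_2$. Since $e/2>1$, \eqref{eq:lambda} holds. Lemma~\ref{lem:link} supplies the last eight rows, and all unused entries are arbitrary.

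Now suppose that $\varepsilon d$ is a solution, so that $T>2^{k^2}t\ge2t>0$. If $\varepsilon=-1$, then \eqref{eq:lambda} holds with the inequalities reversed and with $t,T$ replaced by $-t,-T$. Adding the four inequalities gives $2>e^{-t}+e^{T}>e^{-t}+e^t$, which is impossible.

So $\varepsilon=1$, and adding the inequalities in \eqref{eq:lambda} gives $2<e^t+e^{-T}<e^t+e^{-2t}$. With $y=e^t>1$, this says that $(y-1)(y^2-y-1)>0$. Hence $t>\log\frac{1+\sqrt5}2>\frac13$, and $\lambda_2<e^{-T}<\exp(-2^{k^2}/3)$.
\end{proof}

\begin{proposition}\label{prop:tiny}
For every $k\ge1$ there is a solvable colored cut system with $|I|+|Z|+|S|=O(k)$ such that every compatible $\Sigma$ has $\delta(\Sigma)<\exp(-2^{k^2}/3)$.
\end{proposition}

\begin{proof}
The coordinates are the columns of $\mathcal E_k$, numbered consecutively. Each row becomes a directed segment with a tail and a head. The \emph{short} rows $PR$, $RQ$, $PQ$ join three points $P,Q,R$, with the tail named first. Every other row is \emph{long} and has two points of its own. We take the following cuts.
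\begin{enumerate}
\item[(C1)] For each inequality $D(e,f;i,j)>0$ of $\mathcal E_k$, a cut on $(i,j)$. Its set $Z^+$ consists of the head of $e$ and the tail of $f$, and $Z^-$ consists of the tail of $e$ and the head of $f$.
\item[(C2)] For each $e\in\{PR,RQ\}$ and each pair $(i,i+1)$ of coordinates, two cuts on this pair. In the first, $Z^+$ consists of the heads of $e$ and of all long rows, and $Z^-$ consists of their tails. In the second, these two sets are exchanged.
\item[(C3)] The cut $(u_2,u_3,\{R\},\{P,Q\})$.
\end{enumerate}
A cut of type (C1) shares a point or a coordinate with $O(k)$ other cuts of that type, so these cuts can be colored greedily with $O(k)$ colors. The remaining $O(k)$ cuts receive colors of their own.

\emph{A solution.} Let $d$ be the additive solution from Lemma~\ref{lem:seed}, and let $\exp d_e\in\R^I$ be the entrywise exponential of row $e$. Place the head and the tail of each long row $e$ at $\exp d_e$ and $-\exp d_e$. For small $\eta>0$ put
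\[
p_P=0,\qquad p_R=\eta\exp d_{PR},\qquad p_Q=\eta\exp d_{PQ}.
\]
By additivity, every row $e$ points in the direction $\exp d_e$.

For the cuts (C1) and (C2) we use $L(p)=p_i-bp_j+c$. In (C1), choose $b$ with $\exp(d_{fi}-d_{fj})<b<\exp(d_{ei}-d_{ej})$. In (C2), choose $b$ very small for the first cut and very large for the second. Then $L$ increases or decreases along each segment involved, as the cut requires, and $b$ does not depend on $\eta$.

Each of these cuts involves at most one short row. Choose $c$ so that $L$ vanishes at its midpoint, and put $c=0$ if there is none. Since $c=O(\eta)$, the signs at the ends of the long rows are also correct for small $\eta$. The cut (C3) is satisfied by
\[
L(p)=p_{u_2}/p_{Q,u_2}-p_{u_3}/p_{Q,u_3}-(\lambda_2-\lambda_3)/2.
\]

\emph{The bound.} Let $\Sigma$ be compatible, and take the solution given by Proposition~\ref{prop:decode}. Let $\Delta^e$ be the vector from the tail of $e$ to its head. A pair of cuts (C2) gives $b,b'>0$ such that
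\[
b\,\Delta^e_{i+1}<\Delta^e_i<b'\Delta^e_{i+1}
\]
for all rows $e$ involved. So all these $\Delta^e_i$ and $\Delta^e_{i+1}$ are nonzero and have the sign of $b'-b$. The long rows occur in every such pair, and consecutive pairs share a coordinate. Also $\Delta^{PQ}=\Delta^{PR}+\Delta^{RQ}$. It follows that all entries of all $\Delta^e$ have a common sign $\varepsilon$.

The matrix $d_{ei}=\log|\Delta^e_i|$ is therefore additive. A cut (C1) gives $b>0$ with $\Delta^e_i>b\Delta^e_j$ and $\Delta^f_i<b\Delta^f_j$, and hence $\varepsilon D(e,f;i,j)>0$. Thus $\varepsilon d$ solves $\mathcal E_k$, and Lemma~\ref{lem:seed} shows that $\varepsilon=1$. In particular $\Delta^{PR}_{u_3}>0$, so \eqref{eq:ratio} applies to (C3). It gives
\[
\delta(\Sigma)\;\le\;\Delta^{PR}_{u_2}\big/\Delta^{PQ}_{u_2}\;=\;\lambda_2\;<\;\exp(-2^{k^2}/3).\qedhere
\]
\end{proof}

\subsection{Statistical consequences}
It remains to relate $\delta(\Sigma)$ to the margin and to the divergence. A switch that has not been deleted lets us do this without any control of the condition number.

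\begin{lemma}\label{lem:stat}
Let $\Sigma$ be compatible with a colored cut system, and suppose that $\delta=\delta(\Sigma)\le1/2$. Then $\mu(\Sigma)\le\delta$. Moreover, there are $\tau\in\cN$ and $\widetilde\Sigma\in\CIS_\tau$ with $\KL(N(0,\Sigma)\,\|\,N(0,\widetilde\Sigma))\le\delta^2/2$.
\end{lemma}

\begin{proof}
Let $(i,s,z)$ attain the minimum in \eqref{eq:delta}, and put $A=V\setminus\{i,s,r_z\}$. Let $r\ne r_z$ be another switch. By (Y2), $K^{V\setminus r}_{xz}\le0$. Using this, then Lemma~\ref{lem:mono} and the deletability of $r$, and then positive definiteness, we get
\begin{equation}\label{eq:switch}
K_{xz}\;\le\;\frac{K_{xr}K_{zr}}{K_{rr}}\;\le\;\frac{K^A_{xr}K^A_{zr}}{K^A_{rr}}\;\le\;\sqrt{K^A_{xx}K^A_{zz}}.
\end{equation}
By \eqref{eq:only}, the regressions of $X_z$ on $X_{A\setminus z}$ and of $X_x$ on $X_{A\setminus x}$ each have exactly one negative coefficient. These are $-K^A_{xz}/K^A_{zz}$ and $-K^A_{xz}/K^A_{xx}$. Since $K^A_{xz}=\delta K_{xz}$, their product is at most $\delta^2$ by \eqref{eq:switch}. Hence $\mu(\Sigma)\le\delta$.

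Next put
\[
\widetilde K\;=\;K-\delta\,K_{V,r}K_{r,V}/K_{rr}.
\]
One eigenvalue of $\widetilde K\Sigma$ is $1-\delta$ and the others are $1$. So $\widetilde\Sigma=\widetilde K^{-1}$ is positive definite, and the divergence equals $\frac12(-\delta-\log(1-\delta))\le\delta^2/2$.

Row $r$ of $\widetilde K$ is $1-\delta$ times row $r$ of $K$, and $\widetilde K\le K$ on $U\times U$ for $U=V\setminus r$. Hence $i$, $s$, $r_z$ and $r$ are deletable from $V$ for $\widetilde K$, and $r$ is still deletable from $A$. Lemma~\ref{lem:compare} gives $\widetilde K^A\le K^A$ on $A\setminus r$. Together with \eqref{eq:switch}, it also gives
\[
\widetilde K^A_{xz}\;\le\;K^A_{xz}-\delta\,\frac{K_{xr}K_{zr}}{K_{rr}}\;\le\;K^A_{xz}-\delta K_{xz}\;=\;0.
\]
By \eqref{eq:only}, $\widetilde K^A$ is an M-matrix. Therefore $\tau=\pi(i,s,r_z,z)$ is a CIS ordering for $\widetilde\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:margin}]
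Apply Proposition~\ref{prop:tiny} with $k=\lfloor c_0m\rfloor$, where $c_0>0$ is a constant so small that $|V|\le m$. Add unused colors until $|V|=m$. By Proposition~\ref{prop:encode} there is a compatible $\Sigma_0$. Put $\cO_m=\cO(\Sigma_0)$, which contains $\cY$.

Every $\Sigma$ with $\cO(\Sigma)=\cO_m$ is compatible, so $\delta(\Sigma)\le\delta_m$ for a suitable $c$ and all large $m$. Lemma~\ref{lem:stat} gives (a) and the divergence bound in (b). By Pinsker's inequality, the total variation distance between the two laws of $n$ samples is at most $\delta_m\sqrt n/2$. Error probabilities at most $1/3$ require this distance to be at least $1/3$, which completes (b).

For (c) we use \cite[Theorem 4.1.2]{BPR96}. It states that a solvable system of strict polynomial inequalities in $n$ real variables, with degrees at most $d$ and integer coefficients of bit size at most $b$, has a rational solution of bit size $b\,d^{O(n)}$.

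By Corollary~\ref{cor:open}, a realizable set has a realization with no vanishing almost-principal minor. Prescribe the signs of these minors, and require the leading principal minors to be positive. Here $n=\binom{m+1}2$, $d\le m$ and $b=O(m\log m)$. We obtain a rational realization of bit size $m^{O(m^2)}$. By Cramer's rule its regression coefficients are rational numbers of bit size $m^{O(m^2)}$. So each nonzero one has absolute value at least $\exp(-2^{Cm^2\log m})$.
\end{proof}

\begin{remark}
The small margin affects the algorithm of \cite[Theorem 6.4]{LHUZ} itself, and not only its analysis. That algorithm repeatedly removes the first variable whose regression coefficients all exceed $-\epsilon_n$. Let $\cO(\Sigma)=\cO_m$, and use the notation from the proof of Lemma~\ref{lem:stat}. Suppose that the algorithm scans $i,s,r_z$ first, followed by whichever of $x,z$ has the negative coefficient closer to zero. If $\epsilon_n>\delta_m$, it removes these four variables even when given the exact coefficients, and its output is not a CIS ordering. We do not know whether the factor $\log m$ in Theorem~\ref{th:margin}(c) is needed.
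\end{remark}

\end{document}
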